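# On the Critical Bias of the Overfitted Three-Layer Neural Tangent Kernel Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ju, Lin and Shroff (2022) observed that the 3-layer ReLU NTK model, unlike the 2-layer one, seems insensitive to the size of the bias in high dimension. We ask how many neurons this insensitivity requires, and how much bias is needed when there are fewer. Let the hidden widths $p_1,p_2$, the sample size $n$ and the bias $b$ scale as powers of the input dimension $d$, with $p_1\gg d$ and $p_1p_2\gg n$. For almost all exponents, we determine the limiting test error of the overfitted model on every square-integrable ground truth. All degrees below $m=\lfloor\log_d n\rfloor$ are learned, and no degree above $m$ is. In an explicit region of widths, degree $m$ is learned or entirely lost according to whether $b^2$ lies above or below $\max\{d^m/n,\ d^k/p_1\}$, where $k=m-\lfloor\log_d p_2\rfloor$. Outside this region the bias does not matter. The threshold always separates the "normal" from the "balanced" bias, and the region contains arbitrarily overparameterized models.

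## 1 Introduction

Linearizing a network at its random initialization gives the neural tangent kernel (NTK) model (Jacot et al., 2018). It is one of the few settings in which the test error of an interpolating network can be computed. With ReLU neurons, this error depends strongly on the bias. A 2-layer model without bias outputs only sums of an even function and a linear function, so it cannot learn odd harmonics of degree three or more (Basri et al., 2019; Ju et al., 2021).

Ju et al. (2022) studied the 3-layer model with hidden widths $p_1,p_2$ whose middle layer is trained. They proved that its learnable set contains all polynomials even without bias. They also compared the normal bias $b=1/\sqrt{d+1}$ with the balanced bias $b=1/\sqrt2$. Supported by simulations, they conjectured that for large $d$ this choice matters much less with three layers than with two.

Their explanation rests on the infinite-width kernel, where the extra hidden layer does the work of the bias. This raises two questions. First, how many neurons, and in which layer, does it take to replace the bias? Second, when there are too few, how large must the bias be?

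A 2-layer model already behaves like its infinite-width limit once its parameters sufficiently outnumber the samples (Montanari and Zhong, 2022). One might therefore expect $p_1p_2\gg n$ to be enough. We show that it is not, and answer both questions when all quantities are powers of $d$.

**Locating the Critical Bias:** The overfitted model converges to the projection of the ground truth onto polynomials of degree at most $m$ or at most $m-1$, where $m=\lfloor\log_d n\rfloor$. We determine which case occurs. Whenever the answer depends on the bias, it switches at
$$b_*^2=\max\{d^m/n,\ d^k/p_1\},\qquad k=m-\lfloor\log_d p_2\rfloor .$$
The normal bias is always below this threshold, and the balanced bias is always above it.

**Identifying the Neurons That Replace the Bias:** If $p_2\ll d$, the model is sensitive to the bias at every odd degree $m\ge3$, however large the exponent of $p_1$ is. If $p_2\gg d$, sensitivity survives only at the degree $\lfloor\log_dp_1\rfloor+\lfloor\log_dp_2\rfloor$, and only when the first summand is odd and at least three.

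**Quantifying the Cost of Having No Bias:** Removing the bias never costs more than one degree. For example, with a wide first layer and $p_2\ll d$, an odd degree $q\ge3$ is learned at sample size $d^q\min\{b^{-2},d\}$.

The closest earlier works are Ghorbani et al. (2021), Mei et al. (2022) and Montanari and Zhong (2022). They show that kernel, random-feature and 2-layer NTK regression act as polynomial projections in high dimension, and that overparameterized models match their infinite-width kernels. Their theorems do not cover our features, which are products of two dependent random layers. Geifman et al. (2020) and Bietti and Bach (2021) describe deep ReLU kernels at infinite width and fixed $d$. Nguyen et al. (2021), Bombari et al. (2022), Karhadkar et al. (2024) and Becchetti et al. (2026) bound ranks or smallest eigenvalues at finite width, but do not determine the test error. We know of no earlier result that locates a critical bias.

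Several of our tools come from this literature. Treating the tail of the spectrum as an induced ridge penalty follows the first three works above. Our eigenvalue bound combines the Schur-product and matrix Chernoff method (as in Nguyen et al., 2021), the removal of large directions (as in Bombari et al., 2022), and a Gershgorin argument of Satpathi and Srikant (2021). Comparing regularized empirical and population covariances is also standard (Bach, 2017). The two ingredients specific to the bias problem are the contraction between layers in Appendix E and the corrected projection in Appendix F.

## 2 System Model

Let $\mu$ be the uniform distribution on $\mathcal S^{d-1}$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm of a function or the norm of an operator, and $|\cdot|$ for the Euclidean norm. The training data are $(x_i,y_i)$, $i\le n$, with $y_i=f(x_i)+\epsilon_i$.

As in Ju et al. (2022), a bias $b\in(0,1/\sqrt2]$ enters through the augmented input $\bar x=(\sqrt{1-b^2}\,x,\ b)$, of dimension $d_b=d+1$. For $b=0$ we take $\bar x=x$ and $d_b=d$. The first-layer outputs, second-layer gates and NTK features are
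$$h_j(x)=\sqrt2\max\{v_j^\top\bar x,0\},\qquad g_r(x)=\mathbf 1\{w_r^\top h(x)>0\},\qquad \phi(x)=\frac{h(x)\otimes g(x)}{\sqrt{p_1p_2}},$$
where $j\le p_1$ and $r\le p_2$. Write $v_j=(v_j',v_{j0})$ with $v_j'\in\mathbb R^d$, and set $v_{j0}=0$ if $b=0$.

Let $H$ have rows $\phi(x_i)^\top$, and let $K=HH^\top$. The overfitted (minimum $\ell_2$-norm) solution is
$$\hat f=Sy,\qquad (Sy)(x):=\phi(x)^\top H^\top K^{-1}y .$$

**Assumption 1.** The $x_i$ have law $\mu$, the $v_j$ are uniform on the sphere of radius $\sqrt{d_b}$, and $w_r\sim N(0,I_{p_1})$. The $\epsilon_i$ have mean zero and variance $\sigma^2$. All these variables are independent.

The predictor is exactly that of Ju et al. (2022), since neither the lengths of the $w_r$ nor a common rescaling of the features affects it.

**Assumption 2.** As $d\to\infty$,
$$p_1\asymp d^{\alpha_1},\qquad p_2\asymp d^{\alpha_2},\qquad n\asymp d^{\nu},\qquad b^2\asymp d^{-\beta}.$$
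Here $\alpha_1>1$ and $\alpha_2>0$ are not integers, $0<\nu<\alpha_1+\alpha_2$, and $\beta\in[0,\infty]$, with $\beta=\infty$ meaning $b=0$. Moreover, $\nu$ is not of the form $a+a'\alpha_1$ or $a+\alpha_2$ with integers $a,a'\ge0$.

*Remark 1.* The inequality $\nu<\alpha_1+\alpha_2$ says that the model is overparameterized. For given widths, the last condition excludes finitely many values of $\nu$, including the integers. Balanced, normal and zero bias correspond to $\beta=0,1,\infty$.

## 3 Generalization Performance

We first describe the degrees that the model can hope to learn. We then state the main result and compare it with the 2-layer case.

### 3.1 Degrees that may be learnable

Let $P_q$ be the projection onto the space $\mathcal H_q$ of spherical harmonics of degree $q$. Call a degree **weak** if it is odd and at least $3$. The neuron $h_j$ is uniformly within $\sqrt2\,b|v_{j0}|$ of
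$$h_j^\circ(x)=\sqrt{2(1-b^2)}\max\{v_j'^\top x,0\},$$
which is even plus linear. Hence
$$\|P_qh_j\|\le\sqrt2\,b|v_{j0}|\qquad\text{for weak }q.\tag{1}$$
Throughout, let
$$s=\lfloor\alpha_1\rfloor,\qquad t=\lfloor\alpha_2\rfloor,\qquad m=\lfloor\nu\rfloor,\qquad k=\max\{m-t,0\}.$$
Intuitively, the samples can resolve degrees up to $m$, and the gates can supply degrees up to $t$. The first layer must then supply degree at least $k$.

**Definition 1.** The model is

- *width-limited* if $k>\alpha_1$;
- *bias-sensitive* if $k<\alpha_1$, $k$ is weak, and either $\alpha_2<1$ or $\alpha_1<k+1$;
- *bias-insensitive* otherwise.

In the bias-sensitive regime, the *critical exponent* is $\beta_*=\min\{\nu-m,\ \alpha_1-k\}\in(0,1)$.

Thus the model is bias-sensitive when the only available way to share degree $m$ between the layers assigns a weak degree to the first one.

### 3.2 The limiting generalization error

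**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\beta\ne\beta_*$ in the bias-sensitive regime. Define*
$$\ell=\begin{cases}m,&\text{if bias-insensitive, or bias-sensitive with }\beta<\beta_*,\\ m-1,&\text{if width-limited, or bias-sensitive with }\beta>\beta_*.\end{cases}$$
*Then, for any sequence of ground truths with $\|f\|$ and $\sigma$ bounded,*
$$\|\hat f-f\|^2=\|P_{>\ell}f\|^2+o_{\mathbb P}(1).$$

Appendix A gives a quantitative form, which is proved in Appendices B–G.

### 3.3 Similarities to 2-layer NTK

As with two layers, the interpolator acts as a polynomial projection, and fitting the noise is asymptotically harmless. In the bias-insensitive regime it reaches degree $m$. No rotation-invariant kernel does better with $n$ samples (Ghorbani et al., 2021).

### 3.4 Differences from 2-layer NTK

**Overparameterization does not imply infinite-width behavior:** When $\ell=m-1$, a harmonic of degree $m$ is not learned at all, although $d^m\ll n\ll p_1p_2$. For $\alpha_2<1$, the ratio $p_1p_2/n$ can be an arbitrarily large power of $d$.

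**The bias has two separate requirements:** By (1), the weak component of a neuron has energy at most of order $b^2$. Fitting it from the data needs $nb^2\gg d^m$. Separating it from the higher harmonics of the same neurons needs $p_1b^2\gg d^k$. Either requirement can be the binding one.

**A missing degree is only delayed:** The product of a component of degree $k+1$ from the first layer and one of degree $t+1$ from the gates has a small component of degree $k+t$. Using it multiplies the squared norm of the weights by $d$, but requires no bias. This is why every degree below $m$ is learned.

## 4 Types of Ground-Truth Functions

### 4.1 Odd harmonics

Ju et al. (2022) test the effect of the bias on $\frac{d+2}{3}(x^\top e_1)^3-x^\top e_1$, which lies in $\mathcal H_3$. The following consequence of Theorem 1 covers this function after normalization.

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\sigma$ bounded. Let $q$ be weak, $f\in\mathcal H_q$, $\|f\|=1$ and $\alpha_1>q+1$. Put*
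$$\nu_*=\begin{cases}q,&\alpha_2>1,\\ q+\min\{\beta,1\},&\alpha_2<1.\end{cases}$$
*The test error tends in probability to $0$ if $\nu>\nu_*$, and to $1$ if $\nu<\nu_*$.*

*Proof.* If $\nu<q$ then $\ell<q$, and if $\nu>q+1$ then $\ell\ge q$. For $q<\nu<q+1$, the model is bias-insensitive when $\alpha_2>1$. It is bias-sensitive with $\beta_*=\nu-q$ when $\alpha_2<1$. ∎

With a wide first layer, it therefore takes $d^{1+o(1)}$ second-layer neurons to replace the bias.

### 4.2 Comparing the bias settings

The table lists the learned degree $\ell$ in five examples.

| $(\alpha_1,\alpha_2,\nu)$ | Regime | No bias | Normal | Balanced |
|---|---|---|---|---|
| $(10.5,\ 0.9,\ 3.5)$ | sensitive, $\beta_*=0.5$ | 2 | 2 | 3 |
| $(10.5,\ 1.1,\ 3.5)$ | insensitive | 3 | 3 | 3 |
| $(3.2,\ 1.7,\ 4.5)$ | sensitive, $\beta_*=0.2$ | 3 | 3 | 4 |
| $(1.7,\ 3.2,\ 4.5)$ | insensitive | 4 | 4 | 4 |
| $(1.9,\ 1.9,\ 3.5)$ | width-limited | 2 | 2 | 2 |

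Rows three and four differ only by exchanging the widths. With a small bias they favor the second layer, as Ju et al. (2022) conjectured in fixed dimension. Here, however, the preference is caused by parity and can reverse. Without bias and at $\nu=7.5$, the exponents $(4.7,3.7)$ reach degree $7$, while $(3.7,4.7)$ reach only degree $6$. With balanced bias and $\alpha_1,\alpha_2>1$, we have $\ell=\min\{m,s+t\}$, and the two widths are interchangeable.

## 5 Conclusion

The insensitivity of the 3-layer NTK model to the bias depends on how its neurons are distributed between the layers. We identified the widths for which it fails and the bias that repairs the failure. Our results are asymptotic, and they leave out the boundary $\beta=\beta_*$ and the exponents excluded by Assumption 2. It would be interesting to find the transition profile at $b\asymp b_*$, and to allow a separate bias in the second layer.

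## Appendix A. A Precise Form of Theorem 1

Constants $C,c>0$ do not depend on $d$. We write $X\lesssim Y$ for $X\le d^{o(1)}Y$, with a deterministic factor. A quantity is **small** if it is at most $d^{-\delta}$ for some fixed $\delta>0$ and all large $d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-C})$ for every $C$.

**Theorem 3.** *In the setting of Theorem 1, there are $\delta>0$ and an event $\mathcal E$, determined by the weights and inputs, with $\mathbb P(\mathcal E)\to1$. On $\mathcal E$ the matrix $K$ is invertible. For all large $d$, all $f\in L^2(\mu)$ and all $\sigma$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\|\hat f-P_{\le\ell}f\|^2\big]\le d^{-\delta}\big(\|f\|^2+\sigma^2\big).$$

Theorem 1 follows from Markov's inequality and the triangle inequality.

## Appendix B. Proof of Theorem 3

Let $\Sigma=\int\phi\phi^\top d\mu$. Let $T$ be the integral operator with kernel $\mathcal K(x,z)=\phi(x)^\top\phi(z)$, which has the same nonzero eigenvalues as $\Sigma$. Put $N_q=\dim\mathcal H_q$. Let $Q_q$ be the Gegenbauer polynomial with $Q_q(1)=1$, so that $P_q$ has kernel $N_qQ_q(x^\top z)$.

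**Step 1: show that interpolation is stable.** Let $V$ have rows $v_j^\top$, and let $\mathcal E_0=\{\|V\|\le C_0\sqrt{p_1}\}$ for a large constant $C_0$. On $\mathcal E_0$ we have $\sup_x|\phi(x)|\le C$. With $L=\log^3d$, let $\mathcal E$ be the event that $\mathcal E_0$ holds and
$$n\Sigma\preceq2H^\top H+LI,\qquad H^\top H\preceq2n\Sigma+LI,\qquad K\succeq I/L.\tag{2}$$

**Proposition 4.** $\mathbb P(\mathcal E)\to1$.

Apply the first inequality in (2) to $H^\top K^{-1}y$, and to the projection of a vector $\theta$ onto $\ker H$. On $\mathcal E$ this gives, for all $y$ and $\theta$,
$$\|Sy\|^2\lesssim|y|^2/n,\qquad\|SH\theta-\phi^\top\theta\|^2\lesssim|\theta|^2/n.\tag{3}$$

**Step 2: separate the degrees.** Write $f(X)=(f(x_i))_{i\le n}$. Rotating all $x_i$ and $v_j'$ together preserves their law and the event $\mathcal E$. The quadratic form below is therefore rotation-invariant, and it is bounded by (3). Schur's lemma gives numbers $e_q\ge0$ such that
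$$\mathbb E\big[\mathbf 1_{\mathcal E}\|Sf(X)-P_{\le\ell}f\|^2\big]=\sum_qe_q\|P_qf\|^2 .$$

**Step 3: estimate $e_q$ for $q\le\ell$.**

**Proposition 5.** *For each $q\le\ell$ there is a random matrix $U$, independent of the training data, such that $\mathbb E\|U\|_F^2/n$ and $\mathbb E\int|U\phi(x)-x^{\otimes q}|^2d\mu(x)$ are small.*

Take $F(x)=\langle\Gamma,x^{\otimes q}\rangle$ for an independent standard Gaussian tensor $\Gamma$, and put $\theta=U^\top\Gamma$. By (3) and Proposition 5,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|SF(X)-F\|^2\big]\lesssim\mathbb E|\theta|^2/n+\mathbb E\|F-\phi^\top\theta\|^2$$
is small. The covariance of $F$ is $(x^\top z)^q$, so $\mathbb E\|P_qF\|^2\ge2^{-q}$ by Appendix C.1. Hence $e_q$ is small.

**Step 4: estimate $e_q$ for $q>\ell$.** Fix a sufficiently small $\delta_1>0$ and put $\eta=d^{-\delta_1}$. Let $\Pi$ be the spectral projection of $T$ onto eigenvalues above $\eta/n$.

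**Proposition 6.** *Both $\mathbb E\operatorname{rank}\Pi/n$ and $\sup_{q>\ell}\mathbb E\operatorname{tr}(\Pi P_q)/N_q$ are small.*

**Proposition 7.** *The quantity $\sup_{q>\ell}e_q$ is small.*

**Step 5: estimate the noise.** The noise adds $\sigma^2\mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}(S^*S)]$. For $q>\ell$, averaging over an orthonormal basis of $\mathcal H_q$ gives
$$e_q=\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}\big(S^*S\,[Q_q(x_i^\top x_{i'})]_{i,i'}\big)\big].$$
For fixed $d$, the Gegenbauer matrix tends to $I$ almost surely as $q\to\infty$. By Fatou's lemma, the noise term is at most $\sigma^2\sup_{q>\ell}e_q$. Theorem 3 follows. ∎

The four propositions are proved in Appendices D–G.

## Appendix C. Notation and Supporting Lemmas

### C.1 Spherical harmonics

We use standard facts from Atkinson and Han (2012). The spaces $\mathcal H_q$ are irreducible and inequivalent under rotations. The dimensions $N_q$ increase with $q$, and $N_q\asymp d^q$ for fixed $q$. Laplace's formula states that
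$$Q_q(\tau)=\mathbb E\big(\tau+\mathrm i\sqrt{1-\tau^2}\,\xi\big)^q,$$
where $\xi$ is a coordinate of a uniform point of $\mathcal S^{d-2}$. It implies that $Q_q(\tau)\to0$ as $q\to\infty$ for $|\tau|<1$, and that
$$|Q_q(\tau)|\le C_a(|\tau|+d^{-1/2})^a\qquad\text{for all }q\ge a.\tag{4}$$
It also shows that the leading coefficient of $Q_q$ lies in $[1,2^q]$. The Gegenbauer coefficients of the positive definite kernel $\tau^q$ are nonnegative, and that of $Q_q$ is therefore at least $2^{-q}$.

Call a random function $F$ *isotropic* if its law is rotation-invariant. Schur's lemma then gives
$$\mathbb E[P_aF(x)\,P_{a'}F(z)]=\mathbf 1_{a=a'}\,\mathbb E\|P_aF\|^2\,Q_a(x^\top z).\tag{5}$$

We also use hypercontractivity, on the sphere (Beckner, 1992) and in Gaussian space. Polynomials of degree at most $a$ satisfy $\|F\|_{L^p}\le C_{a,p}\|F\|_{L^2}$ for every $p<\infty$, with constants independent of the dimension. By duality, $\|P_{\le a}F\|\le C_{a,p}\|F\|_{L^p}$ for every function $F$ and every $p>1$.

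### C.2 Concentration

The $v_j$ have identity covariance and bounded sub-Gaussian norm. Since $p_1\gg d$, the event $\mathcal E_0$ holds w.o.p. A $C$-Lipschitz function on the sphere has sub-Gaussian fluctuations of size $O(d^{-1/2})$. These are Theorems 4.6.1 and 5.1.4 of Vershynin (2018). For $p\ge2$, averaging $N$ i.i.d. centered variables multiplies their $L^p$ norm by at most $C_pN^{-1/2}$.

**Lemma 8.** *Let $Z$ be a sum of independent positive semidefinite matrices of dimension $d^{O(1)}$, each of norm at most $\rho$. Then w.o.p.*
$$Z\preceq2\,\mathbb EZ+\rho\log^2d\cdot I,\qquad\mathbb EZ\preceq2Z+\rho\log^2d\cdot I.$$

*Proof.* Add $\rho\log^2d\cdot I$ to $Z$ in deterministic pieces of norm at most $\rho$, and conjugate so that the sum has mean $I$. Each summand now has norm at most $\log^{-2}d$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) puts the spectrum of the sum in $[1/2,2]$, except with probability $d^{O(1)}e^{-\log^2d/8}$. ∎

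### C.3 Products of harmonics

For $F\in\mathcal H_a$ and $G\in\mathcal H_{a'}$, let $F\circ G=P_{a+a'}(FG)$. This product is commutative. It is associative because $FG-F\circ G$ has lower degree. For fixed degrees, hypercontractivity gives $\|F\circ G\|\le C\|F\|\|G\|$. For general $F,G$, define
$$\mathcal R_l(F,G)=P_l(FG)-\sum_{a=0}^lP_aF\circ P_{l-a}G.\tag{6}$$
We set $P_l=\mathcal R_l=0$ for $l<0$.

**Lemma 9.** *Let $F,G$ be independent and isotropic, and fix integers $l\ge0$ and $J\ge1$. Then*
$$\mathbb E\|\mathcal R_l(F,G)\|^2\le C\,\mathbb E\|F\|^2\Big(d^{-1}\mathbb E\|P_{\le l+2J}G\|^2+d^{-J}\mathbb E\|G\|^2\Big).$$

*Proof.* Let $\tau=x^\top z$ for independent $x,z\sim\mu$. By (5), the left side equals
$$\sum_{a+a'\ne l}\mathbb E\|P_aF\|^2\;\mathbb E\|P_{a'}G\|^2\;N_l\,\mathbb E[Q_a(\tau)Q_{a'}(\tau)Q_l(\tau)].$$
The factor $N_l\,\mathbb E[Q_aQ_{a'}Q_l]$ vanishes for $a+a'<l$ by orthogonality, and for $a+a'=l+1$ by parity. If $a+a'\ge l+2J'$, then (4) and $\|\tau\|_{L^p}=O(d^{-1/2})$ bound it by $Cd^l\,d^{-(2l+2J')/2}=Cd^{-J'}$. Use $J'=J$ when $a'>l+2J$, and $J'=1$ otherwise. ∎

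### C.4 Splitting the finite-width kernel

We have $\mathcal K=AB$, where $A(x,z)=h(x)^\top h(z)/p_1$ and $B(x,z)=g(x)^\top g(z)/p_2$. The arc-cosine formulas (see Ju et al., 2022) give, with $\tau=x^\top z$,
$$\mathbb E_VA=\kappa\big((1-b^2)\tau+b^2\big)=:\sum_a\kappa_a\tau^a,\qquad \bar B:=\mathbb E_wB=\frac14+\frac1{2\pi}\arcsin\frac{A(x,z)}{\sqrt{A(x,x)A(z,z)}}.$$
Here $\kappa(\rho)=(\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho))/\pi$, and $\bar B=0$ if $h(x)$ or $h(z)$ vanishes. The Taylor coefficients of $\kappa$ are nonnegative, and positive in even degrees. Hence $\kappa_a\ge0$, $\sum_a\kappa_a=1$, and $\kappa_a\ge c_a>0$ for even $a$. Also $\kappa_0\le\kappa(1/2)<0.61$.

Put $R=A-\sum_{a\le s}\kappa_a\tau^a$. Taking norms over the weights and independent $x,z\sim\mu$, we have for every $p$
$$\|R(x,z)\|_{L^p}+\|A(x,x)-1\|_{L^p}=O\big(p_1^{-1/2}+d^{-(s+1)/2}\big)=O(p_1^{-1/2}).\tag{7}$$
Thus the triple $(A(x,z),A(x,x),A(z,z))$ is within $O(d^{-1/2})$ of $(\kappa_0,1,1)$ in every $L^p$. In particular, it is within $0.01$ of that point w.o.p.

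**Lemma 10.** *There are $\delta_0>0$, a bounded deterministic number $\gamma$, and a splitting $\mathcal K=\mathcal K_1+\mathcal K_2$ such that*
$$\operatorname{rank}\mathcal K_1\le nd^{-\delta_0},\qquad\mathbb E\,\mathcal K_2(x,z)^2\le d^{-\delta_0}/n,\qquad\mathbb E(\mathcal K_2(x,x)-\gamma)^2\le d^{-\delta_0}.$$

*Proof.* Say that a random kernel $F$ has *order* $\omega$ if:

1. it is a sum of $O(d^\omega)$ products $F_1(x)F_2(z)$;
2. $\|F(x,z)\|_{L^p}=O(d^{-\omega/2})$ for every $p$;
3. $F(x,x)$ is within $O(p_1^{-1/2}+p_2^{-1/2})$ of a bounded deterministic number in every $L^p$.

Orders add under multiplication. The kernels $\tau$ and $R$ have orders $1$ and $\alpha_1$, while $A(x,x)$ and $A(z,z)$ have order $0$.

As a function of the triple above, $\bar B$ is bounded, and it is smooth in a neighborhood of $(\kappa_0,1,1)$ of fixed size. Its Taylor polynomial of degree $J-1$ therefore has error at most $C$ times the $J$-th power of the distance to that point, everywhere. Taking $J>\alpha_2$ makes this error $O(d^{-\alpha_2/2})$ in every $L^p$.

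Substitute $A=\sum_{a\le s}\kappa_a\tau^a+R$ into the Taylor polynomial. This gives finitely many kernels with orders of the form $a+a'\alpha_1$. Let $B_0$ be the sum of those with order below $\alpha_2$.

The kernel $B-B_0$ has order $\alpha_2$. Property 1 holds because $B$ has rank at most $p_2$. Property 2 follows from $\|B-\bar B\|_{L^p}=O(p_2^{-1/2})$. Property 3 holds because $B(x,x)$ averages $p_2$ fair bits unless $h(x)=0$, which has probability $2^{-p_1}$.

Consequently, $AB$ is a finite sum of kernels with orders $a+a'\alpha_1$, $a+\alpha_2$ or $\alpha_1+\alpha_2$. None of these equals $\nu$. Let $\mathcal K_1$ collect the terms of order below $\nu$, and let $\mathcal K_2$ collect the rest. ∎

### C.5 Removing one neuron from a gate

Let $\bar h_j=P_{\ge k}h_j$ and $G=\mathbf 1\{\sum_{j\ge2}w_{1j}h_j>0\}$. The function $G$ is isotropic and independent of $v_1$. Hypercontractivity gives $\|\bar h_1\|_{L^p(\mu)}\le C_p(1+|v_{10}|)$.

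**Lemma 11.** *For fixed $a$, we have $\mathbb E\|P_{\le a}(\bar h_1(g_1-G))\|^2\lesssim1/p_1$.*

*Proof.* If $g_1(x)\ne G(x)$, then $|\sum_{j\ge2}w_{1j}h_j(x)|\le|w_{11}|h_1(x)$. Condition on $V$, $w_{11}$ and independent $x,z\sim\mu$. W.o.p. the right side is at most $\log^2d$ at both points. By (7), w.o.p. the two Gaussian sums also have covariance at least $(p_1/4)I$. Bounding their joint density gives $\mathbb E[\mu(g_1\ne G)^2]\lesssim1/p_1$.

For $0<\varepsilon<1/4$, dual hypercontractivity and Hölder's inequality give
$$\|P_{\le a}(\bar h_1(g_1-G))\|\le C_\varepsilon\|\bar h_1\|_{L^{1/\varepsilon}(\mu)}\ \mu(g_1\ne G)^{1-2\varepsilon}.$$
Its mean square is at most $C_\varepsilon'\,(\mathbb E[\mu(g_1\ne G)^2])^{1-2\varepsilon}$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

## Appendix D. Proof of Proposition 4

Given weights in $\mathcal E_0$, Lemma 8 yields the first two inequalities in (2). It remains to bound the smallest eigenvalue of $K$.

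View $A$ and $R$ as integral operators, so that $A\succeq R$. By (7), with probability tending to one, $\mathcal E_0$ holds, $\|R\|_{HS}^2\le(\log d)/p_1$, and $\operatorname{tr}R\ge c$. The last bound uses $\sum_{a>s}\kappa_a\ge2c$ for some $c>0$.

Let $\Pi'$ project onto the eigenfunctions of $A$ with eigenvalues above $(\log^2d)/p_1$. Since $\operatorname{tr}A\le C$, its rank is at most $Cp_1/\log^2d$. Therefore
$$\operatorname{tr}((I-\Pi')A)\ge\operatorname{tr}R-\sqrt{\operatorname{rank}\Pi'}\,\|R\|_{HS}\ge c/2.$$

Let $\tilde h(x)$ be the projection of $h(x)/\sqrt{p_1}$ onto the eigenvectors of $\int hh^\top d\mu/p_1$ with eigenvalues at most $(\log^2d)/p_1$. Then $|\tilde h|$ is $C$-Lipschitz and has mean square at least $c/2$. By concentration and Lemma 8, the Gram matrix $\tilde A$ of the vectors $\tilde h(x_i)$ satisfies, w.o.p.,
$$\min_i\tilde A_{ii}\ge c/4,\qquad\|\tilde A\|\lesssim1+n/p_1.$$

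Let $\rho$ be the Gram matrix of the unit vectors $h(x_i)/|h(x_i)|$. By (7), w.o.p. its off-diagonal entries lie in $[0,0.7]$. For a suitable odd $a\asymp\log d$, Gershgorin's theorem shows that its $a$-th entrywise power is at least $I/2$. The Taylor coefficients of $\arcsin$ are nonnegative, and the $a$-th is at least $c\,a^{-3/2}$. By the Schur product theorem, the matrix $\bar B_X=[\bar B(x_i,x_{i'})]$ is at least $c(\log d)^{-3/2}I$.

Finally, let $D_r=\operatorname{diag}(g_r(x_i))$. Then
$$K\succeq\frac1{p_2}\sum_rD_r\tilde AD_r.$$
Given $V$ and the inputs, the summands are independent. Their norms are $\lesssim(1+n/p_1)/p_2$, which is small. The mean of the sum is the entrywise product of $\tilde A$ and $\bar B_X$, which is at least $\min_i\tilde A_{ii}\,\lambda_{\min}(\bar B_X)I$. Lemma 8 now gives $K\succeq c(\log d)^{-3/2}I\succeq I/L$. ∎

## Appendix E. Proof of Proposition 5

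**Step 1: share the degree between the layers.** We choose $k_1+k_2=q$ and $\chi\in\{0,1\}$, where $\chi$ is the number of tensor indices contracted between the layers.

- If $q<m$, then $q+1<\nu<s+t+2$, so $q\le s+t$. Choose any $k_1\le s$ and $k_2\le t$. Set $\chi=1$ exactly when $k_1$ is weak.
- If $q=m=\ell$, set $\chi=0$. Take $k_1=k+1$ if the model is bias-insensitive and $k$ is weak. Otherwise take $k_1=k$.

Let $\Lambda=b^{-2}$ if $k_1+\chi$ is weak, and $\Lambda=1$ otherwise. The first alternative occurs only in the bias-sensitive regime with $\beta<\beta_*$. In every case,
$$\Lambda d^{k_1}/p_1,\qquad d^{k_2}/p_2,\qquad\Lambda d^{q+\chi}/n\qquad\text{are small.}\tag{8}$$

We use the Hermite tensors $\mathrm{He}_a(\xi)$ of a standard Gaussian vector $\xi$. For a unit vector $u$ and a linear map $Y$,
$$\mathbb E[F(u^\top\xi)\,\mathrm{He}_a(\xi)]=c_a(F)\,u^{\otimes a},\qquad\mathbb E|Y\,\mathrm{He}_a(\xi)|^2\le a!\,\|Y\|_F^2.\tag{9}$$
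The coefficient $c_a(F)$ is nonzero for the ReLU when $a$ is not weak, and for the step function when $a$ is odd. All estimates below are uniform in $x$.

**Step 2: the first layer.** Choose independent radii $\rho_j$ so that $\xi_j=\rho_jv_j=(\xi_j',\xi_{j0})$ is standard Gaussian. Put
$$\Psi_j=c_1\rho_j\,\mathrm{He}_{k_1+\chi}(\xi_j')\cdot\begin{cases}\xi_{j0}/b,&k_1+\chi\text{ weak},\\1,&\text{otherwise}.\end{cases}$$
We have $\rho_jh_j(x)=\sqrt2\max\{\xi_j^\top\bar x,0\}$, and $\xi_{j0}\mathrm{He}_a(\xi_j')$ is a block of $\mathrm{He}_{a+1}(\xi_j)$. By (9), a bounded deterministic $c_1$ gives $\mathbb E[h_j(x)\Psi_j]=x^{\otimes(k_1+\chi)}$.

View $\Psi_j$ as a $d^{k_1}\times d^\chi$ matrix, and write
$$X_1:=\frac1{p_1}\sum_jh_j(x)\Psi_j=x^{\otimes k_1}(x^{\otimes\chi})^\top+\Delta_1.$$
By (9) and hypercontractivity, every entry of $\Psi_j$ and of $\Psi_jx^{\otimes\chi}$ has $L^p$ norm $O(\sqrt\Lambda)$. Hence
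$$\big(\mathbb E\|\Delta_1\|_F^4\big)^{1/2}\le C\Lambda d^{k_1+\chi}/p_1,\qquad\mathbb E|\Delta_1x^{\otimes\chi}|^2\le C\Lambda d^{k_1}/p_1.\tag{10}$$

**Step 3: the second layer.** We will set $U=0$ outside $\mathcal E_0$, which adds at most $\mathbb P(\mathcal E_0^c)$ to the error. All remaining expectations are restricted to $\mathcal E_0$.

Let $O=[v_1',\dots,v_{p_1}']/\sqrt{p_1}$, so that $\|O\|\le C$, and let $e=(1,\dots,1)^\top/\sqrt{p_1}$. Choose $\varepsilon\in\{0,1\}$ so that $k_2+\chi+\varepsilon$ is odd. Define
$$\Xi_r=c_2\big(O^{\otimes(k_2+\chi)}\otimes(e^\top)^{\otimes\varepsilon}\big)\mathrm{He}_{k_2+\chi+\varepsilon}(w_r),\qquad X_2=\frac1{p_2}\sum_rg_r(x)\Xi_r,$$
viewed as $d^{k_2}\times d^\chi$ matrices.

Let $u=h(x)/|h(x)|$, with $u=0$ if $h(x)=0$. By (9), $\mathbb E_wX_2$ is a nonzero constant times $c_2(e^\top u)^\varepsilon(Ou)^{\otimes(k_2+\chi)}$. Moreover,
$$\sqrt{A(x,x)}\,Ou=\frac1{p_1}\sum_jh_j(x)v_j',\qquad\sqrt{A(x,x)}\,e^\top u=\frac1{p_1}\sum_jh_j(x).$$
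The first average has mean $\sqrt{(1-b^2)/2}\,x$. The second has a mean of order one that does not depend on $x$. By (7), a bounded deterministic $c_2$ therefore gives
$$\mathbb E_wX_2=\vartheta\,\tilde x^{\otimes k_2}(\tilde x^{\otimes\chi})^\top,\qquad\big(\mathbb E(|\vartheta-1|+|\tilde x-x|)^4\big)^{1/2}\le Cd/p_1,\tag{11}$$
where the scalar $\vartheta$ and the vector $\tilde x$ are bounded. By (9), every $d^{k_1}\times d^\chi$ matrix $Y$ that does not depend on the $w_r$ satisfies
$$\mathbb E_w\|Y\Xi_r^\top\|_F^2\le Cd^{k_2}\|Y\|_F^2.\tag{12}$$

**Step 4: combine the layers.** Let column $(j,r)$ of $U$ be $\Psi_j\Xi_r^\top/\sqrt{p_1p_2}$, so that $U\phi(x)=X_1X_2^\top$. By (12), $\mathbb E\|U\|_F^2\le C\Lambda d^{q+\chi}$. With (8), this proves the first claim.

Since $0\le g_r\le1$, (10) and (12) give
$$\mathbb E\|X_1(X_2-\mathbb E_wX_2)^\top\|_F^2\le C\frac{d^{k_2}}{p_2}\Big(1+\frac{\Lambda d^{k_1+\chi}}{p_1}\Big).$$
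This is small by (8), because $n\le p_1p_2$.

For the conditional mean, we have $X_1\mathbb E_wX_2^\top=\vartheta\,(X_1\tilde x^{\otimes\chi})(\tilde x^{\otimes k_2})^\top$ and
$$X_1\tilde x^{\otimes\chi}-x^{\otimes k_1}=\Delta_1x^{\otimes\chi}+X_1(\tilde x^{\otimes\chi}-x^{\otimes\chi}).$$
Recall that $\Lambda=1$ when $\chi=1$. By (10), (11) and Cauchy–Schwarz,
$$\mathbb E\|X_1\mathbb E_wX_2^\top-x^{\otimes q}\|_F^2\le C\Big(\frac{\Lambda d^{k_1}}{p_1}+\frac d{p_1}+\chi\frac{d^{k_1+2}}{p_1^2}\Big).$$
When $\chi=1$ we have $k_1\ge3$, so $k_1+2<2k_1<2\alpha_1$. All three terms are therefore small. ∎

## Appendix F. Proof of Proposition 6

By the Eckart–Young theorem,
$$\operatorname{rank}\Pi\le\operatorname{rank}\mathcal K_1+(n/\eta)^2\|\mathcal K_2\|_{HS}^2.$$
By Lemma 10, its mean is at most $2nd^{-\delta_0}\eta^{-2}$. This proves the first claim when $\delta_1<\delta_0/2$. It also proves the second claim for $q>m$, since then $N_q\ge n$.

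It remains to treat $q=m$ when $\ell=m-1$. Here $k=m-t$, and there are three cases:

- **(a)** The model is width-limited, so $k>s$.
- **(b)** It is bias-sensitive and $\beta>\nu-m$.
- **(c)** It is bias-sensitive and $\alpha_1-k<\beta\le\nu-m$. Then $k=s$, $\beta>0$, and $\zeta:=p_1b^2/d^k$ is small.

In (b) and (c), every degree $a$ with $k<a\le m$ exceeds $s$.

Let $Z_{a,j}(x)=Q_a(v_j'^\top x/|v_j'|)$. The degree-$a$ component of any function of $v_j'^\top x$ is a multiple of $Z_{a,j}$. Define
$$\mathcal L=\operatorname{span}\{Z_{a,j}\circ F:\ s<a\le m,\ j\le p_1,\ F\in\mathcal H_{m-a}\}\subset\mathcal H_m.$$
Its dimension is at most $Cp_1d^{m-s-1}$, a small fraction of $N_m$.

**Step 1: construct a corrected projection.** We define an operator $\mathcal D:L^2(\mu)\to\mathcal H_m$ that is close to $P_m$ on an event $\mathcal G$. In cases (a) and (b), take $\mathcal D=P_m$ and let $\mathcal G$ be the sure event.

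In case (c), the weak components $o_j=P_kh_j$ are too large to ignore. We cancel them by detecting each neuron through one of its high harmonics. Fix an integer $J\ge m\alpha_1+1$, put $M'=m+2J$, and fix an even $M>2(m\alpha_1+M')+1$.

If $|v_{j0}|\le\log d$, then $\|P_Mh_j\|\ge c_M>0$ for large $d$. Indeed, $\|h_j-h_j^\circ\|\to0$. Also, $\|P_Mh_j^\circ\|^2$ equals $(1-b^2)|v_j'|^2/d$ times the coefficient of $Q_M$ in $\kappa$, and that coefficient is bounded below by Appendix C.1. For such $j$ put
$$\psi_j=P_Mh_j/\|P_Mh_j\|^2,\qquad\text{so that}\qquad P_0(\psi_j\bar h_j)=1.$$
For the other $j$ put $\psi_j=0$.

For $I\subset\{1,\dots,p_1\}$, let $\psi_I$ be the ordinary product of the $\psi_j$ over $j\in I$, and let $o_I$ be the $\circ$-product of the $o_j$. Empty products equal $1$. Define
$$\mathcal DF=\sum_{I:\ k|I|\le m}(-1)^{|I|}\;o_I\circ P_{m-k|I|}(\psi_IF).\tag{13}$$

We need two bounds. For the first, fix $l\le m$ and let $O_j:\mathcal H_l\to\mathcal H_{l+k}$ be $\circ$-multiplication by $o_j\mathbf 1\{|v_{j0}|\le\log d\}$. By (1), $\|O_j\|^2\lesssim b^2$. By Schur's lemma, $\mathbb EO_jO_j^*$ is a multiple of the identity, and taking traces shows that this multiple is $\lesssim b^2d^{-k}$. Since $p_1\ge d^k$, Lemma 8 gives $\|\sum_jO_jO_j^*\|\lesssim\zeta$ w.o.p. Also, w.o.p. all $|v_{j0}|\le\log d$. Applying the operator bound once for each element of $I$, we obtain
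$$\Big\|\sum_{|I|=a}o_I\circ F_I\Big\|^2\lesssim\zeta^a\sum_{|I|=a}\|F_I\|^2\qquad\text{for all }F_I\in\mathcal H_{m-ka}.\tag{14}$$

For the second bound, consider the Gram matrix of the functions $\psi_IY$. Here $|I|\le m$, and $Y$ ranges over an orthonormal basis of the polynomials of degree at most $M'$. The diagonal blocks, one for each $I$, have norm at most $C$ by hypercontractivity.

An entry with $I\ne I'$ has the form $\langle\psi_j,F\rangle$, where $j$ lies in exactly one of the two sets, $F$ is independent of $v_j$, and $\|F\|\le C$. By (5), its second moment is at most $C/N_M$. The off-diagonal part thus has expected squared Frobenius norm at most $C(p_1^md^{M'})^2/N_M=O(1/d)$.

The norm $\Omega$ of the Gram matrix therefore satisfies $\mathbb E\Omega\le C$, and $\Omega\le C$ with probability $1-O(1/d)$. By duality,
$$\sum_{|I|\le m}\|P_{\le M'}(\psi_IF)\|^2\le\Omega\,\|F\|^2.\tag{15}$$

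Let $\mathcal G$ be the event that all $|v_{j0}|\le\log d$, that (14) holds, and that $\Omega\le C$. It has probability $1-O(1/d)$ and is symmetric in the neurons. On $\mathcal G$, (14) and (15) give $\|\mathcal D-P_m\|^2\lesssim\zeta$. In particular, $\|\mathcal D\|\le2$.

**Step 2: reduce to a single feature.** Let $\mathcal L'$ be the span of $\mathcal L$ and all functions $\mathcal D(Yg_r)$ with $\deg Y<k$ and $r\le p_2$. This adds at most $Cp_2d^{k-1}=Cp_2d^{m-t-1}$ dimensions, so $\dim\mathcal L'/N_m$ is small. Also, $\mathcal D(h_jg_r)-\mathcal D(\bar h_jg_r)\in\mathcal L'$.

Split $\mathcal D\Pi$ into its components in $\mathcal L'$ and orthogonal to $\mathcal L'$. For the second component use $\Pi\preceq(n/\eta)T$. On $\mathcal G$ this gives
$$\operatorname{tr}(\Pi P_m)=\|P_m\Pi\|_{HS}^2\le2N_m\|\mathcal D-P_m\|^2+8\dim\mathcal L'+\frac{2n}{\eta\,p_1p_2}\sum_{j,r}\operatorname{dist}\big(\mathcal D(\bar h_jg_r),\mathcal L\big)^2.$$
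Outside $\mathcal G$ we use $\operatorname{tr}(\Pi P_m)\le N_m$. By exchangeability of the neurons, it suffices to prove
$$\mathbb E\big[\mathbf 1_{\mathcal G}\operatorname{dist}(\mathcal D(\bar h_1g_1),\mathcal L)^2\big]\lesssim\begin{cases}d^{-1},&\text{in (a) and (c)},\\d^{-1}+b^2,&\text{in (b)}.\end{cases}\tag{16}$$
Indeed, $\nu-m<1$ always, and $\nu-m<\beta$ in (b). The right side of (16) multiplied by $n/(\eta N_m)$ is thus small once $\delta_1$ is small enough.

The operator $\mathcal D$ depends only on components of bounded degree. By Lemma 11, we may replace $g_1$ by $G$ in (16) at a cost $\lesssim1/p_1\le1/d$.

**Step 3: prove (16) in cases (a) and (b).** By (6),
$$P_m(\bar h_1G)=\mathcal R_m(\bar h_1,G)+\sum_{a=k}^mP_ah_1\circ P_{m-a}G.$$
The first term has mean square $O(1/d)$ by Lemma 9. In case (a), every summand lies in $\mathcal L$. In case (b), the only possible exception is $a=k$, and that summand has mean square $O(b^2)$ by (1).

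**Step 4: prove (16) in case (c).** In (13), pair each $I\not\ni1$ with $I\cup\{1\}$. Write $l=m-k|I|$ and $G_I=\psi_IG$. Then
$$\mathcal D(\bar h_1G)=\sum_{I\not\ni1}(-1)^{|I|}\,o_I\circ\Big[P_l(\bar h_1G_I)-o_1\circ P_{l-k}(\psi_1\bar h_1G_I)\Big].$$
Expand both projections by (6), with $G_I$ as the second factor.

- The first expansion contains $o_1\circ P_{l-k}G_I$. On $\mathcal G$, the second contains the same term, because $P_0(\psi_1\bar h_1)=1$. These two terms cancel.
- Every other $\circ$-term contains $P_ah_1$ with $a>k$, or $o_1\circ P_a(\psi_1\bar h_1)$ with $a\ge1$. Each of these is a multiple of some $Z_{a',1}$ with $a'>k=s$. Such terms contribute elements of $\mathcal L$.

Only the two remainders are left. On $\mathcal G$ we have $\|o_1\|\le1$, so (14) gives
$$\operatorname{dist}(\mathcal D(\bar h_1G),\mathcal L)^2\lesssim\sum_{I\not\ni1}\Big(\|\mathcal R_l(\bar h_1,G_I)\|^2+\|\mathcal R_{l-k}(\psi_1\bar h_1,G_I)\|^2\Big).$$
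The functions $\bar h_1$, $\psi_1\bar h_1$ and $G_I$ are isotropic with bounded mean square, and $G_I$ is independent of the other two. By Lemma 9 and (15), the expectation of the right side is at most
$$Cd^{-1}\,\mathbb E\sum_I\|P_{\le M'}(\psi_IG)\|^2+Cp_1^md^{-J}\le C/d.$$
This proves (16). ∎

## Appendix G. Proof of Proposition 7

Fix $q>\ell$. Let $F$ be an independent centered Gaussian element of $\mathcal H_q$ with covariance $Q_q(x^\top z)$, and put $y=F(X)$. Then $e_q=\mathbb E[\mathbf 1_{\mathcal E}\|Sy\|^2]$, and $\mathbb EF(x)^2=1$ for every $x$. All bounds below are uniform in $q$, and expectations are restricted to $\mathcal E_0$.

Split $\phi=\phi_++\phi_-$ according to whether the eigenvalues of $\Sigma$ exceed $\eta/n$. Define $\Sigma_\pm$, $H_\pm$ and $K_\pm$ accordingly. Then $K=K_++K_-$, $\|\Sigma_-\|\le\eta/n$ and $\operatorname{tr}\Sigma_-^2\le C\eta/n$. On $\mathcal E$, (2) gives $\|K_-\|\lesssim1$.

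**Step 1: compare $K_-$ with a ridge term.** By Lemma 10,
$$K=K_1+\gamma I+\Delta,\qquad\operatorname{rank}K_1\le nd^{-\delta_0},\qquad\mathbb E\|\Delta\|_F^2\le2nd^{-\delta_0}.$$
On $\mathcal E$, averaging the quadratic form of $K$ over an orthonormal basis of $\ker K_1$ gives $1/L\le\gamma+\|\Delta\|_F/\sqrt{n/2}$. Since $\gamma$ is deterministic, Markov's inequality and Proposition 4 imply $\gamma\ge1/(2L)$ for large $d$.

Let $D$ be the diagonal part of $K_-$. Then $\mathbb E\|K_--D\|_F^2\le C\eta n$, and
$$D-\gamma I=(K_1-K_+)+\Delta-(K_--D).$$
The left side has norm at most $C$. The Eckart–Young theorem therefore gives
$$\|D-\gamma I\|_F^2\le C(\operatorname{rank}K_1+\operatorname{rank}\Pi)+\|\Delta-(K_--D)\|_F^2.$$
By Proposition 6, $\mathbb E|(D-\gamma I)y|^2/n=\mathbb E\|D-\gamma I\|_F^2/n$ is small.

Given the weights, $F$ and $x_i$, coordinate $i$ of $(K_--D)y$ is a sum of $n-1$ i.i.d. terms. Separating its conditional mean and variance bounds its second moment by $\mathbb E[n^2\|\Sigma_-\|^2+n\operatorname{tr}\Sigma_-^2]\le C\eta$. Hence
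$$\mathbb E|(K_--\gamma I)y|^2/n\quad\text{is small.}\tag{17}$$

**Step 2: bound the ridge solution.** Let $\Theta=H_+^\top H_++\gamma I$, acting on the range of $\Sigma_+$. Put
$$u=(K_++\gamma I)^{-1}y,\qquad\theta=H_+^\top u=\Theta^{-1}H_+^\top y,\qquad Z=\theta^\top\Theta\theta/n.$$
On $\mathcal E$, (2) and $\gamma\ge1/(2L)$ give $n\Sigma_+\preceq2L^2\Theta$. Therefore
$$\|\phi_+^\top\theta\|^2+\frac{|H_+\theta|^2}n\lesssim Z\lesssim\Big|\frac1n\sum_i\Sigma_+^{-1/2}\phi_+(x_i)F(x_i)\Big|^2.\tag{18}$$
In an eigenbasis of $\Sigma_+$, the coordinates of $\Sigma_+^{-1/2}\phi_+$ form an orthonormal basis of the range of $\Pi$. Given the weights, the last expression in (18) thus has mean at most $\operatorname{tr}(\Pi P_q)/N_q+\operatorname{rank}\Pi/n$. By Proposition 6, $\mathbb E[\mathbf 1_{\mathcal E}Z]$ is small.

**Step 3: return to the overfitted solution.** Since $y=Ku-(K_--\gamma I)u$,
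$$Sy=\phi_+^\top\theta+\phi_-^\top H_-^\top u-S(K_--\gamma I)u.$$
We bound the three terms on $\mathcal E$. The first has squared norm $\lesssim Z$ by (18). The second has squared norm at most $(\eta/n)\|K_-\||u|^2\lesssim\eta|y|^2/n$. For the third, use $\gamma u=y-H_+\theta$ together with (3) and (18). Altogether,
$$\|Sy\|^2\lesssim Z+\eta\frac{|y|^2}n+\frac{|(K_--\gamma I)y|^2}n.$$
By (17), Step 2 and $\mathbb E|y|^2\le n$, the expectation of the right side on $\mathcal E$ is small. ∎
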